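# The Price of a Derivative in Minimax Block Search with Time Delay

Claude

*Autonomous unpublished manuscript*

The maximum of a unimodal function is to be located by blocks of evaluations of the function itself, when each result arrives after a time delay $\tau$. The interval that a deterministic strategy can search is bounded for every delay and every sequence of block sizes. For blocks of constant size $k$, let $\alpha$ be the long-run minimax reduction per block, and let $P$ be the number of function evaluations that do the work of one derivative evaluation. It is shown that $P\ge 2-1/(\alpha+1)$. If $\tau\ge1$ and $\alpha\ge15/7$, an explicit strategy gives $P\le 2-1/(\alpha+2)+15\alpha^{-\tau-1}$. Hence, for each $\tau\ge1$,
$$\alpha=(k/2)^{1/(\tau+1)}+3/(2\tau+2)+o(1)\qquad(k\to\infty).$$
When $\tau\ge1$ and $k\tau\to\infty$, $P$ tends to the finite-difference value 2 if and only if $k^{1/(\tau+1)}\to\infty$. For fixed $k$ and $\tau\to\infty$, its limit points lie between $3/2$ and $12/7$. The exact value of $\alpha$ is not determined.

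## 1. Introduction

When there is no time delay, minimax search by function evaluations is well understood. Kiefer [8] treated one experiment per block, Avriel and Wilde [2] and Karp and Miranker [7] treated blocks of constant size, and Beamer and Wilde [4] treated variable blocks. When the experiments evaluate the derivative, Beamer and Wilde [5] solved the problem for all block sizes and all delays. The corresponding delayed binary search was later studied in [1, 6].

Much less is known when the experiments evaluate the function and the results are delayed. The minimax strategy is given in [3] for one experiment per block with $\tau=1$ or $\tau=2$. No solution for general blocks and delays appears to be known. (Block search is also the subject of the monograph [9], which the writer has not been able to consult.)

The obvious strategy is to replace each derivative in [5] by two neighboring function values. Without delay, these finite differences attain the minimax rate for every even block size, and lose little for large odd blocks. One might therefore expect them to be nearly optimal whenever many experiments are in progress.

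This paper shows that they are not, unless the block size is more than exponential in the delay. An upper bound is proved for all blocks and delays. A strategy is then given which places experiments in a subinterval that will survive whatever the outcome of a comparison still in progress. For every positive delay, the two together determine the minimax rate for large blocks with an error tending to zero.

Two devices are adapted from [5]: crediting each experiment with the length it contributes, and laying out successive blocks from one end of the interval to the other.

## 2. Definitions

A function $f$ on $[0,d]$ is *unimodal* if it increases strictly on $[0,x^*]$ and decreases strictly on $[x^*,d]$. Thus, for $x<y$,

(2.1) $\quad f(x)\le f(y)$ implies $x^*>x$, and $f(x)\ge f(y)$ implies $x^*<y$.

An *experiment* evaluates $f$ at one point. There are $N$ blocks, the $j$-th containing at most $k_j$ experiments. Write $\mathbf k=(k_1,\dots,k_N)$. The *time delay* is $\tau$ if the results available when block $j$ is placed are those of blocks $1,\dots,j-\tau-1$. An experiment is *pending* if it has been placed but its result is not yet known.

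All strategies are deterministic. A strategy is *feasible* if, for every unimodal $f$, the results of all $N$ blocks confine $x^*$ to an interval of length at most 1. Let $\Lambda_N$ be the supremum of the lengths $d$ for which a feasible strategy exists.

For nonnegative real $k_j$, define $L_n=L_n(\mathbf k)$ by

(2.2) $\quad L_n=1\ \ (n\le0),\qquad L_n=L_{n-1}+k_{N-n+1}L_{n-1-\tau}\ \ (n>0).$

The theorem of [5] states that, for integer $k_j$, the longest interval that can be searched with derivative evaluations has length $L_N$. Replacing the sign of $f'(x)$ by that of $f(x+\epsilon)-f(x)$ locates $x^*$ within $1+\epsilon$. Letting $\epsilon\to0$ gives

(2.3) $\quad \Lambda_N\ge L_N(\lfloor \mathbf k/2\rfloor).$

Now let $k_j=k\ge1$ for all $j$. Two searches may be run in succession with $\tau$ idle blocks between them, so $\Lambda_{M+N+\tau}\ge\Lambda_M\Lambda_N$. Also $\Lambda_2\ge2$. Hence the *minimax rate*
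$$\alpha=\alpha(k,\tau)=\lim_{N\to\infty}\Lambda_N^{1/N}$$
exists and exceeds 1. It is finite by the theorem below.

By (2.2), derivative search has rate $\alpha$ when its block size is $\alpha^\tau(\alpha-1)$. Accordingly, the *price of a derivative* is defined as

(2.4) $\quad P=P(k,\tau)=\dfrac{k}{\alpha^\tau(\alpha-1)}.$

Finite differences show that $P\le2$ for even $k$. For $\tau=0$, the results of [2, 7] give $\alpha=k/2+1$ when $k$ is even and $2\alpha^2=(k+1)(\alpha+1)$ when $k$ is odd. These say that $P=2$ and $P=2-1/(\alpha+1)$, respectively.

## 3. The Search Strategy

**Theorem.** (i) *For every $\mathbf k$ and every $\tau\ge0$,*

(3.1) $\quad \Lambda_N\le\tfrac43L_N(\tfrac23\mathbf k).$

*If all $k_j\ge1$ and $k_{j+1}\le2k_j$ for $j<N$, then also $\Lambda_N\le U_N$, where $U_n=1$ for $n\le0$, $U_1=(k_N+3)/2$, and, for $n\ge2$,*

(3.2) $\quad U_n=\tfrac12\,(U_{n-1}+k_{N-n+1}U_{n-1-\tau})+\tfrac12\,(U_{n-2}+k_{N-n+2}U_{n-2-\tau}).$

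*For blocks of constant size,*

(3.3) $\quad P\ge2-\dfrac1{\alpha+1}.$

(ii) *Let the blocks have constant size $k$, and let $\Delta$ be an integer with $1\le\Delta\le\tau$. If $\beta>1$, $\beta^\Delta\ge15/7$, and*

(3.4) $\quad \dfrac{k}{\beta^\tau(\beta-1)}\ge2-\dfrac1{\beta^\Delta+2}+\dfrac{15}{\beta^{\tau+1}},$

*then $\alpha\ge\beta$. In particular, if $\alpha^\Delta\ge15/7$, then*

(3.5) $\quad P\le2-\dfrac1{\alpha^\Delta+2}+\dfrac{15}{\alpha^{\tau+1}}.$

The right side of (3.2) is the mean of two consecutive right sides of the derivative recursion (2.2). For $k=1$ and $\tau=0$ it generates the Fibonacci numbers. Equality holds in (3.3) whenever $\tau=0$ and $k$ is odd.

Three lemmas are needed. The first supplies the upper bounds.

**Lemma 1.** *Let $U_n>0$ and $V_n\ge0$ for $0\le n\le N$, with $U_0\ge1$ and $\frac32U_0+V_0\ge2$. Put $U_n=U_0$ for $n<0$, and $g_n=k_{N-n+1}U_{n-1-\tau}$. Suppose that, for $1\le n\le N$,*

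(3.6) $\quad U_n\ge U_{n-1}+V_{n-1}+\tfrac12g_n,\qquad \tfrac32U_n+V_n\ge\tfrac32U_{n-1}+V_{n-1}+g_n.$

*Then $\Lambda_N\le U_N$.*

*Proof.* Fix a feasible strategy on $[0,d]$. For $n\ge1$, *stage* $n$ is the moment just before block $N-n+1$ is placed. Stage 0 is the moment when all results are known.

A *table* is a finite set of points of $[0,d]$ with values that increase strictly up to one point, the *peak*, and decrease strictly after it. Two operations on tables will be used.

1. Any points may be added without moving the peak, since the table extends to a piecewise linear unimodal function with its maximum at the peak.
2. If the peak is the only point of the table on the closed segment joining it to $y$, then $y$ may be made the peak by giving it a sufficiently large value.

A table is a *record* of stage $n$ if, when the strategy is run with answers taken from the table, every result known at stage $n$ is found there. A record may contain other points as well. It determines the positions of the pending experiments and of the next block.

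Give an experiment of block $j$ the weight $\frac12U_{N-j-\tau}$. Given an interval $(a,b)\subset[0,d]$ and one or two records, let $w$ be the total weight of the experiments in $(a,b)$ that are pending for at least one of the records. Experiments with the same position and block are counted once.

The induction hypothesis consists of two statements about records of stage $n$.

(A) *If a record has its peak in $(a,b)$ and no other point there, then $b-a\le U_n+w$.*

(B) *If two records have peaks $m<m'$ in $(a,b)$, and neither has a point there other than $m$ or $m'$, then $b-a\le\frac32U_n+V_n+w$.*

Let $n=0$. In case (A), operation 2 shows that any point of $(a,b)$ could be $x^*$, so $b-a\le1$. In case (B), the same argument applies to $(a,m')$ and to $(m,b)$, so $b-a\le2$.

Now let $n\ge1$, and let $\nu=1$ or $2$ be the number of records. Place the next block for each record. This adds at most $\frac12\nu g_n$ to $w$. The results arriving at stage $n-1$ are those of block $N-n+1-\tau$, if it exists, and also those of all later blocks if $n=1$. Each of these experiments has weight $\frac12U_{n-1}$.

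Suppose that $s$ of them lie in $(a,b)$. Let $y_1<\dots<y_v$ be their positions together with the $\nu$ peaks, so that $v\le s+\nu$. The experiments in $(a,b)$ that remain pending have total weight
$$w'\le w+\tfrac12\nu g_n-\tfrac12sU_{n-1}.$$

For each $i$ there is a record of stage $n-1$ with peak $y_i$ whose points in $(a,b)$ are among $y_1,\dots,y_v$. To obtain it, start from the record with peak $m'$ if $\nu=2$ and $y_i\ge m'$, and from the first record otherwise. Move the peak to $y_i$, and then add the experiments whose results have just arrived. Its pending experiments in $(a,b)$ are among those counted in $w'$.

If $v$ is odd, cut $(a,b)$ at $y_2,y_4,\dots,y_{v-1}$ and apply (A) to every piece. If $v$ is even, cut at $y_3,y_5,\dots,y_{v-1}$, and apply (B) to the first piece and (A) to the others. No cut is made when $v\le2$. The pieces are disjoint, so in either case
$$b-a\le\tfrac12(v+1)U_{n-1}+V_{n-1}+w'\le\tfrac12(\nu+1)U_{n-1}+V_{n-1}+\tfrac12\nu g_n+w.$$
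By (3.6), this gives (A) for $\nu=1$ and (B) for $\nu=2$.

At stage $N$ nothing is pending, and the single point $d/2$, with any value, is a record. Hence (A) gives $d\le U_N$. ∎

The other two lemmas concern the strategy. Fix $k$, $\beta>1$, an integer $\Delta$ with $1\le\Delta\le\tau$, and a number $h>0$. Put
$$q=\beta^{-\Delta},\qquad u=\beta^{-\tau-1},\qquad p=\frac{k}{\beta^\tau(\beta-1)}.$$

The search proceeds in *rounds*. Within a round, the blocks are numbered $0,1,2,\dots$. Each block has $k$ *slots* for experiments, and a slot of block $j$ has weight $u\beta^{-j}$. The total weight of all slots is $p$, and that of the slots from block $j$ onward is $p\beta^{-j}$.

A *pair* consists of two slots. Its *time* is the later of their block numbers, and its weight is that of the later slot. A *triple* is a pair together with a third slot, the *middle*, whose block number exceeds the time of the pair by at most $\Delta$. A triple has the time and weight of its pair.

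A *chain* is a finite list of disjoint pairs, or of disjoint triples, with times $t_1\le\dots\le t_\ell$. Its weight $W$ is the sum of the weights of its members. Its *span* is

(3.7) $\quad z\sum_{i=3}^{\ell}u\beta^{-t_i}\ \ge\ z\,(W-2u),$

where $z=1$ for pairs and $z=h+2q$ for triples.

**Lemma 2.** *Suppose that there are chains $C_0,C_R,C_S,C_T$ with spans at least $1,q,h,q$, respectively. Suppose that $C_R$ shares no slot with $C_S$ or $C_T$, and that $C_T$ uses no block before block $\Delta$. Then $\alpha\ge\beta$.*

*Proof.* A round has *size* $\sigma$ if it begins in one of the following situations.

(I) It is known that $x^*$ lies in an interval of length at most $\sigma$.

(II) It is known that $x^*$ lies in the union of three adjacent intervals $S,R,T$, with $R$ between the other two and
$$|S|\le h\sigma,\qquad |R|\le q\sigma,\qquad |T|\le q\sigma.$$
Moreover, by the time block $\Delta$ is placed, experiments made before the round will have confined $x^*$ either to $S\cup R$ or to $R\cup T$.

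Let $H$ be the last block used by the four chains. It will be shown that a round of size $\sigma$ is followed, at its block $\tau+1+t$ for some $0\le t\le H$, by a round of size $\sigma\beta^{-\tau-1-t}$. By scaling, take $\sigma=1$.

*Layout of a chain.* A chain is laid on a segment $[c,c']$ by assigning the two slots of its $i$-th pair to points $a_i,b_i$, where
$$c<a_1<b_1<\dots<a_\ell<b_\ell<c'.$$
A middle is assigned to the midpoint of $[a_i,b_i]$. Put $\sigma_i=u\beta^{-t_{i+1}}$ for $1\le i<\ell$, and let $\eta>0$ be small compared with $\min(h,q)\,u\beta^{-H}$. For $2\le i\le\ell-1$, require

(3.8) $\quad a_i-b_{i-1}\le\sigma_i-\eta,\qquad b_i-a_i\le\eta\qquad$ for pairs,

(3.9) $\quad a_i-b_{i-1}\le h\sigma_i,\qquad b_i-a_i\le2q\sigma_i\qquad$ for triples.

Require the other five gaps to be at most $\eta$. These bounds add up to more than the span. The chain can therefore be laid on any segment no longer than its span, by shrinking all the gaps in proportion.

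*Conduct of a round.* In situation (I), lay $C_0$ on the known interval and carry it out. In situation (II), lay $C_R,C_S,C_T$ on $R,S,T$. Carry out $C_R$ and $C_S$ in the blocks before $\Delta$. From block $\Delta$ onward, carry out $C_R$ and whichever of $C_S,C_T$ lies on the surviving interval. The hypotheses ensure that no slot is required twice, and that no experiment of a surviving chain has been missed.

Call the points $a_i,b_i$ of the surviving chains *principal*. The *neighbors* of a principal point are the adjacent principal points, or an end of the surviving interval if there is none on one side. Give each principal point $y$ a date:
$$t(a_i)=t_{i+1}\ \ (2\le i<\ell),\qquad t(b_i)=t_{i+1}\ \ (1\le i<\ell),\qquad t(a_1)=t(a_\ell)=t(b_\ell)=H.$$
Both $y$ and its principal neighbors belong to blocks numbered at most $t(y)$.

Say that $y$ is *confirmed* if $f(y)$ is at least as large as the values at its principal neighbors. Whether this holds is known just before block $\tau+1+t(y)$. A principal point with the largest value is confirmed. End the round just before block $\tau+1+t(y)$, where $y$ is a confirmed point of least date, and discard the experiments not yet placed. By (2.1), $x^*$ lies between the neighbors of $y$.

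*The next round.* There are three cases.

If $y$ is $a_1$, $a_\ell$, or $b_\ell$, its neighbors are at most $3\eta$ apart. Situation (I) holds with size $u\beta^{-H}$.

If $y$ is any other $a_i$ or $b_i$ in a chain of pairs, then (3.8) and $\sigma_1\ge\sigma_2\ge\cdots$ show that its neighbors are at most $\sigma_i$ apart. Situation (I) holds with size $\sigma_i$.

If $y$ is any other $a_i$ or $b_i$ in a chain of triples, let $c_i$ be the midpoint of $[a_i,b_i]$. Let $R$ be the half of $[a_i,b_i]$ adjoining $y$, let $T$ be the other half, and let $S$ be the gap on the other side of $y$. By (3.9) and the same monotonicity, $|S|\le h\sigma_i$ and $|R|=|T|\le q\sigma_i$.

The experiment at $c_i$ belongs to a block numbered at most $t_i+\Delta\le t(y)+\tau$, so it has already been placed. Its result is available by block $\tau+1+t(y)+\Delta$, which is block $\Delta$ of the new round. If $f(c_i)\ge f(y)$, then $x^*\in R\cup T$. Otherwise $x^*\in S\cup R$. Situation (II) therefore holds with size $\sigma_i$.

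In each case the new size is $\beta^{-\tau-1-t(y)}$, as asserted. Starting from $[0,d]$ in situation (I), a round that begins after $n$ blocks of the whole search has size $d\beta^{-n}$. The rounds have bounded duration, so after $N$ blocks the interval of uncertainty has length at most a constant times $d\beta^{-N}$. Hence $\alpha\ge\beta$. ∎

**Lemma 3.** (a) *Let slots of total weight $\Omega$ be listed in order of their blocks and paired off consecutively, with any odd last slot omitted. Then the total weight $W$ of the pairs satisfies $2W\le\Omega\le2W+u$.*

(b) *Let a set of slots of total weight $\Omega$ lie in the blocks from $j_0$ onward, and contain every slot from block $j_0+\Delta$ onward. Then it contains a chain of triples with span at least*
$$(h+2q)\Big(\frac{\Omega}{2+q}-3u\Big).$$

*Proof.* (a) The weights along the list are nonincreasing, and $W$ is the sum of those in even positions. Each weight in an odd position is at least the following one and at most the preceding one. The first weight is at most $u$. This gives both inequalities.

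(b) Go through the blocks in order. In block $j$, first reserve one middle for each pair of time $j-\Delta$. There are at most $\lceil k/2\rceil\le k$ such pairs, and there are none unless $j\ge j_0+\Delta$, so enough slots are available. Append the other slots of the set in block $j$ to the list being paired off.

If the pairs so formed have total weight $W$, their middles have total weight $qW$. By (a), $\Omega\le(2+q)W+u$. A sufficiently long finite initial part of the list therefore has weight at least $\Omega/(2+q)-u$. Now apply (3.7). ∎

*Proof of the Theorem.*

(a) *Upper Bound*

The choice $U_n=\frac43L_n(\frac23\mathbf k)$, $V_n=0$ gives $U_n=U_{n-1}+\frac23g_n$. It satisfies the hypotheses of Lemma 1, which proves (3.1).

Next take $U_0=1$ and $V_0=\frac12$, with equality in (3.6):

(3.10) $\quad U_n=U_{n-1}+V_{n-1}+\tfrac12g_n,\qquad V_n=\tfrac14g_n-\tfrac12V_{n-1}.$

It must be checked that $V_n\ge0$. First, $V_1=(k_N-1)/4\ge0$. Let $n\ge2$, and suppose that $V_0,\dots,V_{n-1}\ge0$. Then $U_0\le\dots\le U_n$, and the condition on the blocks gives $g_{n-1}\le2g_n$. Hence $V_{n-1}\le\frac14g_{n-1}\le\frac12g_n$, and so $V_n\ge0$. Lemma 1 now gives $\Lambda_N\le U_N$. Eliminating $V_n$ from (3.10) gives (3.2).

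For constant $k$, the recursion (3.2) has nonnegative coefficients. Thus $U_n=O(\gamma^n)$, where $\gamma>1$ is the root of its characteristic equation
$$\Big(2-\frac1{\gamma+1}\Big)\gamma^\tau(\gamma-1)=k.$$
Hence $\alpha\le\gamma$. The left side increases with $\gamma$ for $\gamma\ge1$, so (3.3) follows.

(b) *Feasibility*

Here $q\le7/15$. Put
$$p_0=\frac{2+3q}{1+2q}=2-\frac1{\beta^\Delta+2},\qquad h=1-\frac{2q}{p_0}>0.$$
Then $h+2q=(2+q)/p_0$, and (3.4) reads $p\ge p_0+15u$. Since $3(2+q)<8$, the span supplied by Lemma 3(b) is at least $(\Omega-8u)/p_0$.

Applied to all the slots, Lemma 3(b) gives a chain $C_0$ of span at least 1. Postponing each of its slots by $\Delta$ blocks gives a chain $C_T$ of span at least $q$.

Since $2-q-7q^2>0$ for $0<q\le7/15$, one has $p_0(1-q)\ge2q$. Consequently

(3.11) $\quad p(1-q)\ge2q+8u.$

Form $C_R$ by pairing off the slots from the beginning of block 0, stopping as soon as the span reaches $q$. This does occur, because all the pairs together would have weight at least $(p-u)/2>q+3u$. The weight of $C_R$ is less than $q+3u$, so by Lemma 3(a) its slots have total weight less than $2q+7u$. By (3.11), they all lie in the blocks before $\Delta$.

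Applied to the slots outside $C_R$, Lemma 3(b) gives a chain $C_S$ of span at least
$$(p-2q-15u)/p_0\ge h.$$
Lemma 2 now shows that $\alpha\ge\beta$.

If (3.5) failed, then by continuity (3.4) would hold for some $\beta>\alpha$, which is impossible. The theorem is proved. ∎

## 4. Example

The source of the gain can be seen with four blocks. Let $\tau=1$ and $\mathbf k=(2m,m,K,K)$, where $m$ and $K$ are positive and even. By (2.2), finite differences search a length of
$$\tfrac54mK+\tfrac32m+K+1.$$

Take instead an interval made up of $3m+1$ equal parts, each of length $(K+1)/2$. Number the division points $1,\dots,3m$. Place block 2 at the points $2,5,8,\dots$, and block 1 at the others.

When block 3 is due, only block 1 has been answered. Suppose that its best point is number 3. Then $x^*$ lies between points 1 and 4. The pending result at point 2 will confine $x^*$ either between points 1 and 3 or between points 2 and 4. The part between points 2 and 3 survives in both cases, so block 3 is placed there with spacing $\frac12$.

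When block 4 is due, the other surviving part is known, and it is filled in the same way. The final interval has length at most 1. Every other outcome of block 1 leads to the same configuration or its mirror image. Thus
$$\Lambda_4\ge\tfrac12(3m+1)(K+1).$$
For $\mathbf k=(8,4,4,4)$ this is $32\frac12$, against 31 for finite differences.

In the other direction, apply statement (A) of Lemma 1 at stage 3, where block 1 is pending and no result is known. With the numbers (3.10), for which $V_1,V_2,V_3\ge0$ here,
$$\Lambda_4\le U_3+mU_2=\tfrac32mK+2m+\tfrac{11}8(K+1).$$
As $m,K\to\infty$, the strategy is therefore asymptotically minimax, and it improves on finite differences by the factor $6/5$.

## 5. Size of the Blocks

Suppose that a rate $\beta\ge15/7$ is required and that $\tau\ge1$. Let $k^*$ be the least block size for which $\alpha\ge\beta$, and put $D=\beta^\tau(\beta-1)$. Taking $\Delta=1$ in the theorem gives

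(5.1) $\quad \Big(2-\dfrac1{\beta+1}\Big)D\le k^*<\Big(2-\dfrac1{\beta+2}\Big)D+16.$

The two coefficients of $D$ differ by less than 5 percent, and their difference is $O(\beta^{-2})$. Finite differences require at least $2D$ experiments per block. For $\tau=5$ and $\beta=3$, for instance, they require 972, whereas (3.3) and (3.4) give $851\le k^*\le885$.

For $\tau=1$, the two sides of (5.1) differ by less than 17. Thus, with unit delay and any required rate $\beta\ge15/7$, the strategy of Section 3 uses fewer than 17 experiments per block beyond the minimum. The excess for finite differences grows without bound as $\beta\to\infty$.

## 6. Asymptotic Results

**Corollary.** *Let the blocks have constant size $k$, let $\tau\ge1$, and put $\rho=k^{1/(\tau+1)}$.*

(a) *If $k\tau\ge320{,}000$, then*
$$\frac1{10\rho}\le2-P\le\frac2\rho.$$
*Thus, as $k\tau\to\infty$, $P\to2$ if and only if $\rho\to\infty$.*

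(b) *As $\rho\to\infty$, uniformly in $\tau$,*

(6.1) $\quad \alpha=\Big(\dfrac k2\Big)^{1/(\tau+1)}+\dfrac{3/2+O(1/\rho)}{\tau+1}.$

(c) *If $\tau\to\infty$ and $\rho\to1$, in particular if $k$ is fixed and $\tau\to\infty$, then*

(6.2) $\quad \tfrac32\le\liminf P\le\limsup P\le\tfrac{12}7.$

*Proof.* By (2.3) and (3.3),
$$\lfloor k/2\rfloor\le\alpha^\tau(\alpha-1)\le k.$$
Hence $\alpha^{\tau+1}\ge k/2$ and $(\alpha-1)^{\tau+1}\le k$, so that $\rho/2\le\alpha\le2\rho$.

(a) The upper bound follows from (3.3). For the lower bound, let $\beta>1$ be any number with $\beta^\tau\ge400$, and let $\Delta$ be least with $\beta^\Delta\ge15/7$. Then $1\le\Delta\le\tau$ and $\beta^\Delta+2\le29\beta/7$. Therefore

(6.3) $\quad \dfrac1{\beta^\Delta+2}-\dfrac{15}{\beta^{\tau+1}}\ge\Big(\dfrac7{29}-\dfrac{15}{400}\Big)\dfrac1\beta>\dfrac1{5\beta}.$

First take $\beta>1$ to be the root of $2\beta^\tau(\beta-1)=k$. Since $\beta^\tau\ge\tau(\beta-1)$, one has $\beta^{2\tau}\ge k\tau/2\ge400^2$. By (6.3), condition (3.4) holds, and so $\alpha\ge\beta$. Thus $\alpha^\tau\ge400$, and (6.3) may be applied again with $\beta=\alpha$. Now (3.5) gives $2-P\ge1/(5\alpha)\ge1/(10\rho)$.

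(b) Here $\alpha\to\infty$. From (3.3) and (3.5) with $\Delta=1$,
$$P=2-1/\alpha+O(\alpha^{-2}).$$
Substitution in (2.4) gives
$$\frac k2=\alpha^{\tau+1}\Big(1-\frac3{2\alpha}+O(\alpha^{-2})\Big).$$
Taking the $(\tau+1)$-st root yields (6.1).

(c) The lower bound follows from (3.3). The upper bound is proved in the Appendix. ∎

For finite differences, the calculation in (b) gives 1 in place of $3/2$. Without delay, the constant term of $\alpha-k/2$ tends to $3/2$ along odd $k$ and equals 1 for even $k$. Any positive delay therefore removes this dependence on parity.

For one experiment per block, the setting of [3], equation (2.4) gives $\alpha^\tau\sim\tau/(P\ln\tau)$ as $\tau\to\infty$. By (6.2), the minimax reduction over one delay period satisfies
$$\Big(\frac7{12}-o(1)\Big)\frac\tau{\ln\tau}\le\alpha^\tau\le\Big(\frac23+o(1)\Big)\frac\tau{\ln\tau}.$$
The coefficient for finite differences is $\frac12$.

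## 7. Summary

Search by delayed function evaluations has been bounded above by a recursion closely related to that for derivative search. The bound has the exact rate in the classical case of odd blocks without delay. For every positive delay, it is matched for large constant blocks through the constant term of the rate. The matching strategy does not require the number of blocks to be known in advance.

For a fixed block size and a long delay, two function evaluations are asymptotically worth between $7/6$ and $4/3$ derivative evaluations.

The exact minimax strategy for general $k$ and $\tau$ remains unknown. It has also not been shown that $P$ has a limit in (6.2), and neither constant there is claimed to be best possible.

## Appendix

The upper bound in (6.2) is obtained from Lemma 2 by using triples, rather than pairs, in the chain $C_R$.

Fix $p>12/7$, and define $\beta>1$ by $p\beta^\tau(\beta-1)=k$. Since $\tau\to\infty$ and $k^{1/(\tau+1)}\to1$, it follows that $\beta\to1$. Hence $\beta^\tau\to\infty$ and $u\to0$. Integers $j$ and $\Delta$ can therefore be chosen so that
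$$\beta^{-j}\to\frac{11}{18},\qquad q=\beta^{-\Delta}\to\frac{11}{21}.$$
Then $\beta^{-2(\Delta-j)}\to36/49>11/18$. Eventually, therefore,
$$0<2(\Delta-j)<j<\Delta\le\tau.$$
Take $h=q$, so that $h+2q=3q$ and $3q/(2+q)\to33/53$.

*The chain $C_0$.* Lemma 3(b), applied to all the slots, gives a chain of span at least $33p/53-o(1)$. This eventually exceeds 1.

*The chain $C_R$.* Pair off the slots of blocks $0,\dots,j-1$ consecutively. Use the $k(\Delta-j)$ slots of blocks $j,\dots,\Delta-1$ as middles for the first $k(\Delta-j)$ pairs. These pairs fill exactly the blocks before $2(\Delta-j)$. Give each remaining pair a middle exactly $\Delta$ blocks after its time. This is possible because at most $\lceil k/2\rceil$ pairs have the same time.

By Lemma 3(a), the weight of this chain tends to $\frac12p(1-\frac{11}{18})=7p/36$. By (3.7), its span is at least $q(7p/12-o(1))$, which eventually exceeds $q$.

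*The chains $C_S$ and $C_T$.* The middles of $C_R$ that lie in blocks from $\Delta$ onward all precede block $2\Delta$. By Lemma 3(a), their total weight is
$$\frac{pq}2\Big(\frac{36}{49}-\frac{11}{18}\Big)+o(1)=\frac{109}{1764}\,pq+o(1).$$
The other slots from block $\Delta$ onward therefore have total weight $\frac{1655}{1764}pq+o(1)$. They satisfy the hypothesis of Lemma 3(b) with $j_0=\Delta$, and so contain a chain of span at least
$$q\Big(\frac{33}{53}\cdot\frac{1655}{1764}\,p-o(1)\Big).$$
Since
$$\frac{33}{53}\cdot\frac{1655}{1764}=\frac{54615}{93492}>\frac7{12},$$
this span eventually exceeds $q=h$. Use this chain as both $C_S$ and $C_T$.

All the hypotheses of Lemma 2 are now satisfied. Hence $\alpha\ge\beta$ for all sufficiently large $\tau$, and (2.4) gives $P\le p$. As $p>12/7$ was arbitrary, $\limsup P\le12/7$. ∎
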